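\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}

\title{The Price of Ranks in Ranking-based Tests of Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A ranking-based test of independence learns a scoring function from part of the sample and applies a rank test, fixed in advance, to the scores of the remainder. We determine the worst-case cost of this architecture. Take any family of alternatives that some test separates from independence with $n$ observations and errors at most $1/3$. For fixed error probabilities, a learned score followed by one explicit quadratic rank statistic separates it with $O(n\sqrt{\log n})$ observations. A linear rank statistic with Student $t_2$ scores needs $O(n\log n)$. Both orders are optimal: there is a family on which no rank test, respectively no linear rank test in our balanced design, does better, even with unlimited training data. On the same family, every fixed bounded nondecreasing score-generating function, including Wilcoxon's, needs at least of order $n^2$ observations. We also track the dependence on the level. The upper bounds assume nothing about the sample spaces or the alternatives. They use randomized scores built from the benchmark test, with no bound on computation time.
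\end{abstract}

\section{INTRODUCTION}

Consider i.i.d.\ copies of a random pair $(\bX,\bY)$ in $\mathcal{Z}=\mathcal{X}\times\mathcal{Y}$, with unknown distribution $F$ and marginals $H$ and $G$. We wish to test
\[
\cH_0:\ F=H\otimes G\qquad\text{versus}\qquad \cH_1:\ F\neq H\otimes G .
\]
Limnios and Cl\'emen\c{c}on \cite{LC24} treat this as a problem of bipartite ranking. One part of the data is used to learn a scoring function that puts draws from $F$ above draws from $H\otimes G$. The other part is scored, and a linear rank statistic with a fixed score-generating function $\phi$ gives the decision. This last step is universal: its null distribution is tabulated once, and it takes nothing from the learner but an order. The type-II error is bounded in \cite{LC24} for empirical maximizers over a VC class. That analysis leaves two questions open. How far are such tests from the best possible ones? Which rank statistic should be used?

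\paragraph{Testing by learning.} Testing with a trained classifier goes back at least to Friedman \cite{Friedman}, and the ranking version for two samples is studied in \cite{CLV23}. The optimality results we know of concern particular models. Kim et al.\ \cite{KRSW} treat differences of means in high dimension. Gerber, Han and Polyanskiy \cite{GHP} obtain optimal or nearly optimal classifier tests for discrete distributions, smooth densities and Gaussian sequences. For independence, optimal rates over smoothness classes are attained by quadratic statistics designed for the purpose \cite{ALMM,BKS}. We compare ranking-based tests with \emph{every} test, on \emph{every} family of alternatives.

\paragraph{Our contributions.} Call a family \emph{$n$-testable} if some test based on $n$ pairs has level $1/3$ and power $2/3$ on it. Write $t=\log(1/\alpha)$. The table gives the order of the sample size needed for level $\alpha\le 1/20$ and fixed power $1-\beta\ge 3/4$, in the worst case over $n$-testable families.

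\begin{center}
\begin{tabular}{lll}
\hline
Type of test & Sample size & Attained by\\
\hline
Unrestricted & $nt$ & majority vote\\
Learned score, any rank test & $n\,(t+\sqrt{t\log n})$ & statistic \eqref{eq:Q}\\
Learned score, linear rank test ($\alpha\geq e^{-n}$) & $nt\log n$ & statistic \eqref{eq:W}\\
Procedure of \cite{LC24}, with $\phi$ and $\alpha$ fixed & at least $n^2$ & \\
\hline
\end{tabular}
\end{center}

At a fixed level, keeping only the order of the scores thus costs a factor $\sqrt{\log n}$, and no choice of algorithm or rank test avoids it. For $\alpha\le 1/n$, the first two rows agree up to a constant. The two optimal statistics depend neither on the family nor on the sample spaces. The logarithms arise because a rank test does not know at which of about $\log n$ scales the ROC curve leaves the diagonal.

\paragraph{Connection to earlier ideas.} The order $\sqrt{\log n}$ occurs in Gaussian testing against the monotone cone \cite{WWG}. Our setting differs in that the likelihood ratio of a learned score need not be monotone, and the lower bound must hold for every reordering that the learner may choose. A related logarithmic loss occurs in simple hypothesis testing when each observation is reduced to one bit \cite{PJL}. Choosing rank scores by a worst-case criterion is Gastwirth's idea \cite{Gastwirth}. Our quadratic statistic is a two-sample Anderson--Darling statistic \cite{Pettitt} with the weight squared, and is close in spirit to Zhang's $Z_A$ \cite{Zhang}.

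The learning step starts from the hybrid argument \cite{Yao}. That second-order quantities can remove the loss in this argument is a known principle, see \cite{CV08}. The lower bound for general rank tests uses the second-moment method with a sparse prior, as in \cite{Baraud}.

Section~\ref{sec:prelim} defines the tests and the two statistics. Section~\ref{sec:main} describes the learning step and states the results, and Section~\ref{sec:concl} concludes. The proofs are in the Appendix.

\section{PRELIMINARIES}\label{sec:prelim}

Throughout, $F_+=F$, $F_-=H\otimes G$, $n\geq 2$, $\alpha\in(0,1/20]$, $t=\log(1/\alpha)$ and $\beta\in(0,1/2]$. We set $L_m=\sum_{k\le m}1/k$, and write $Pf$ for $\int f\,dP$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $\beta$ in the upper bounds and are absolute in the lower bounds, unless stated otherwise.

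\subsection{Ranking-based Tests}

A \emph{labelled point} is a pair $(Z,\eps)$, where $\eps$ is a fair sign and $Z\sim F_\eps$ given $\eps$. Two observations produce one: keep the first if $\eps=+1$, and otherwise join the $\bX$ of the first to the $\bY$ of the second. Hence $2m$ observations give $m$ i.i.d.\ labelled points.

This design differs from that of \cite{LC24} in two ways. The number of positive points is binomial and not fixed. Also, the negative points are not obtained by permuting the $\bY$'s within a block. Under $\cH_1$ such a permutation need not give an i.i.d.\ sample, as the example of a continuous $\bX=\bY$ shows.

A \emph{scoring function} is a map $s$ from $\mathcal{Z}$ to $\mathbb{R}$. It may be randomized, with independent randomness for each point scored. Ties are broken at random.

\begin{definition}\label{def:test}
A \emph{ranking-based test} first computes a scoring function $\hat s$ from training data. It then sorts $m$ fresh labelled points by decreasing score, which gives labels $\eps_{(1)},\dots,\eps_{(m)}$. The decision is made by a \emph{rank test}: a possibly randomized function of this sequence that does not depend on the training data. The rank test is \emph{linear} if it rejects when $\sum_kc_k\eps_{(k)}>q$, for fixed reals $c_1,\dots,c_m,q$.
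\end{definition}

Under $\cH_0$, the $\eps_{(k)}$ are independent fair signs, whatever $\hat s$ and the marginals may be. Rejecting when a statistic of these signs exceeds its $(1-\alpha)$-quantile therefore gives level $\alpha$ for every $m$. All our statistics are used in this way.

\begin{definition}
A test $T:\mathcal{Z}^n\to[0,1]$ \emph{detects} $F$ if $F_+^{\otimes n}T-F_-^{\otimes n}T\geq 1/3$.
\end{definition}

A test that shows a family to be $n$-testable detects each of its members. A majority vote over independent repetitions of that test has level $\alpha$ and power $1-\beta$ with $Cnt$ pairs.

\subsection{Two Rank Statistics}

Let $S_k=\eps_{(1)}+\dots+\eps_{(k)}$ and $S'_k=\eps_{(m)}+\dots+\eps_{(m-k+1)}$. These sums measure the gap between the empirical ROC curve and the diagonal, starting from either end. The quadratic statistic is
\begin{equation}\label{eq:Q}
Q=\sum_{k=1}^m\frac{S_k^2+S_k'^2}{k^2}.
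\end{equation}
Each dyadic range of ranks contributes about equally to its null variance.

Let $R_i$ be the rank of the $i$-th point in increasing order of score. The linear statistic is
\begin{equation}\label{eq:W}
W=\sum_{i=1}^m\eps_i\,\phi_*\Big(\frac{R_i}{m+1}\Big),\qquad \phi_*(u)=\frac{2u-1}{\sqrt{u(1-u)}}.
\end{equation}
Since $\phi_*(1-u)=-\phi_*(u)$, the statistic $W$ is twice the sum of $\phi_*(R_i/(m+1))$ over the positive points. It thus has the form used in \cite{LC24}, except that $\phi_*$ is unbounded. Up to a factor $\sqrt2$, $\phi_*$ is the quantile function of Student's distribution with two degrees of freedom.

\section{METHODOLOGY AND THEORY}\label{sec:main}

\subsection{Learning the Scoring Function}

Fix a benchmark test $T$ on $n$ pairs. Averaging it over the permutations of its arguments does not change what it detects, so we take it symmetric. The learner in Figure~\ref{fig:proc} scores a point $z$ by inserting it in samples that mix positive and negative training points, and recording how often $T$ rejects.

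\begin{figure}[t]
\fbox{\begin{minipage}{0.96\textwidth}
\begin{center}\textbf{Learning a Score from a Benchmark Test}\end{center}
\small
\textbf{Input.} A symmetric test $T$ on $n$ pairs. With $N_0=\lceil 2304\,n/\beta\rceil$, independent draws $Z^+_1,\dots,Z^+_{N_0}$ from $F_+$ and $Z^-_0,\dots,Z^-_{N_0}$ from $F_-$.
\begin{enumerate}
\item \textbf{Insertion.} For $0\le k<n$, let $h_k(z)$ be the average of $T(z,Z^+_I,Z^-_{I'})$ over all $I,I'\subset\{1,\dots,N_0\}$ with $|I|=k$ and $|I'|=n-1-k$. Set
\[
g=\frac1n\sum_{k=0}^{n-1}h_k,\qquad a(z)=\sqrt n\,\big(g(z)-g(Z_0^-)\big).
\]
\item \textbf{Rounding.} Let $J=\lceil\log_2\sqrt n\rceil$ and $\cB=\{\pm1,\pm2,\pm 4,\dots,\pm2^J\}$. Round $a(z)$ at random to one of its two neighbours in $\cB$, so that the result $b(z)$ has mean $a(z)$.
\item \textbf{Score for $Q$.} Set $\hat s(z)=b(z)V$, with $V$ uniform on $(0,1)$.
\item \textbf{Score for $W$.} Take two further batches of $m_1=\lceil Cn\log n\rceil$ labelled points. On the first, let $\hat\eta(x)$ be the mean label of the points with $b=x$, or $0$ if there are none. On the second, let $\hat\sigma^2$ be the mean of $\hat\eta(b)^2$. Put $v=\hat\eta/\hat\sigma$, or $v=0$ if $\hat\sigma=0$. With probability $\rho=1/500$ set $\hat s(z)=v(b(z))$, and otherwise set $\hat s(z)=\phi_*(V)$.
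\end{enumerate}
\end{minipage}}
\caption{The learning step. Step 3 or Step 4 is used, according to the statistic.}\label{fig:proc}
\end{figure}

\begin{proposition}\label{prop:learn}
Suppose that $T$ detects $F$. With probability at least $1-\beta/2$ over the input of Figure~\ref{fig:proc}, a fresh labelled point satisfies
\begin{equation}\label{eq:witness}
\EE[\eps\, b(Z)]\ge\frac{1}{12\sqrt n},\qquad \EE[b(Z)^2]\le\frac{68}{\beta}.
\end{equation}
\end{proposition}

The bounds \eqref{eq:witness} concern the values of $b$, which a rank test never sees. They do not prevent the ROC curve of $b$ from oscillating around the diagonal. Steps 3 and 4 make the signal visible in the ranks without estimating the law of $b$ precisely. Step 3 spreads each value of $b$ over a range of ranks. Step 4 adds heavy-tailed noise, so that $\phi_*$ applied to the rank approximately returns the score itself.

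\subsection{Nonasymptotic Guarantees Under the Alternative}

\begin{theorem}\label{thm:Q} {\sc (Quadratic statistic.)}
Let $T$ be any test on $n$ pairs. Steps 1--3 use at most $Cn$ pairs. If
\[
m\ge Cn\big(t+\sqrt{t\log n}\big),
\]
the ranking-based test based on $Q$ has level $\alpha$, and power at least $1-\beta$ against every $F$ that $T$ detects.
\end{theorem}

\begin{theorem}\label{thm:W} {\sc (Linear statistic.)}
Let $T$ be any test on $n$ pairs and let $\alpha\ge e^{-n}$. Steps 1, 2 and 4 use at most $Cn\log n$ pairs. If
\[
m\ge Cn\,t\log n,
\]
the ranking-based test based on $W$ has level $\alpha$, and power at least $1-\beta$ against every $F$ that $T$ detects.
\end{theorem}

The dimension and the complexity of the alternatives enter only through $n$. For instance, $T$ may be one of the rate-optimal tests of \cite{ALMM,BKS}. The proofs do not use the product form of $F_-$, so they also apply to the two-sample problem.

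When the score has a concave ROC curve, as the optimal scoring functions of \cite{LC24} do, $Q$ needs no randomization of the score.

\begin{proposition}\label{prop:concave}
Let $s$ be a scoring function such that $\eta(x)=\EE[\eps\mid s(Z)=x]$ is nondecreasing. The test based on $Q$ has power at least $1-\beta$ as soon as
\[
m\,\EE[\eta(s(Z))^2]\ge C\big(t+\sqrt{tL_m}\big).
\]
\end{proposition}

\subsection{Lower Bounds}

\begin{theorem}\label{thm:lower} {\sc (Optimality.)}
For every $n\geq n_0$, with $n_0$ absolute, there is a finite $n$-testable family $\cP_n$ with the following property. Let a test of level $\alpha$ have power greater than $2/3$ against every member of $\cP_n$.
\begin{itemize}
\item[(i)] The test uses at least $cnt$ pairs.
\item[(ii)] If it is a ranking-based test, then $m\ge cn(t+\sqrt{t\log n})$.
\item[(iii)] If it is a ranking-based test and its rank test is linear, then $m\ge cnt\log n$.
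\end{itemize}
In (ii) and (iii), the training sample may have any size, and both the algorithm and the rank test may be tailored to $\cP_n$. Assertion (ii) also holds for the fixed-size, shuffled design of \cite{LC24}, with $m$ the number of held-out positive points.
\end{theorem}

The procedure of \cite{LC24} holds out $n'$ pairs, keeps $\lfloor pn'\rfloor$ of them as positive points and shuffles the others. It rejects when the sum of $\phi(R_i/(n'+1))$ over the positive points exceeds its null $(1-\alpha)$-quantile.

\begin{proposition}\label{prop:bounded}
Fix $\alpha$, $p\in(0,1)$, and a nondecreasing $\phi:[0,1]\to\mathbb{R}$ that is not constant on $(0,1)$. There are $c,n_1>0$, depending on these choices, such that the following holds for $n\ge n_1$. If $n'\le cn^2$, the procedure of \cite{LC24} has power at most $2/3$ against some member of $\cP_n$, whatever the ranking algorithm and the training size.
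\end{proposition}

This covers the two choices implemented in \cite{LC24}, namely $\phi(u)=u$ and $\phi(u)=u\II\{u\ge u_0\}$ with $u_0<1$ fixed.

\section{CONCLUSION}\label{sec:concl}

At fixed error probabilities, a learned order and a single tabulated statistic can match any test of independence up to a factor $\sqrt{\log n}$ in sample size, and this factor is sometimes necessary. For linear statistics the factor is $\log n$, and it is attained by an unbounded score-generating function. These are worst-case statements: on a particular family, a rank test may lose less. They also concern sample size only. Step 1 averages exponentially many values of $T$, and we have neither optimized the constants nor run numerical experiments.

\begin{thebibliography}{99}\small
\bibitem{ALMM} M. Albert, B. Laurent, A. Marrel and A. Meynaoui. Adaptive test of independence based on HSIC measures. \emph{Ann. Statist.}, 50, 2022.
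\bibitem{BH} Z. Bai and T. Hsing. The broken sample problem. \emph{Probab. Theory Related Fields}, 131, 2005.
\bibitem{Baraud} Y. Baraud. Non-asymptotic minimax rates of testing in signal detection. \emph{Bernoulli}, 8, 2002.
\bibitem{BKS} T. Berrett, I. Kontoyiannis and R. Samworth. Optimal rates for independence testing via $U$-statistic permutation tests. \emph{Ann. Statist.}, 49, 2021.
\bibitem{CV08} K.-M. Chung and S. Vadhan. Tight bounds for hashing block sources. arXiv:0806.1948, 2008.
\bibitem{CLV23} S. Cl\'emen\c{c}on, M. Limnios and N. Vayatis. A bipartite ranking approach to the two-sample problem. arXiv:2302.03592, 2023.
\bibitem{Friedman} J. Friedman. On multivariate goodness-of-fit and two-sample testing. Technical report, SLAC, 2004.
\bibitem{Gastwirth} J. Gastwirth. On robust procedures. \emph{J. Amer. Statist. Assoc.}, 61, 1966.
\bibitem{GHP} P. R. Gerber, Y. Han and Y. Polyanskiy. Minimax optimal testing by classification. arXiv:2306.11085, 2023.
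\bibitem{Hajek} J. H\'ajek. Asymptotic normality of simple linear rank statistics under alternatives. \emph{Ann. Math. Statist.}, 39, 1968.
\bibitem{HLP} G. Hardy, J. Littlewood and G. P\'olya. \emph{Inequalities}. Cambridge University Press, 1952.
\bibitem{HKZ} D. Hsu, S. Kakade and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. \emph{Electron. Commun. Probab.}, 17, 2012.
\bibitem{KRSW} I. Kim, A. Ramdas, A. Singh and L. Wasserman. Classification accuracy as a proxy for two-sample testing. \emph{Ann. Statist.}, 49, 2021.
\bibitem{LC24} M. Limnios and S. Cl\'emen\c{c}on. On ranking-based tests of independence. arXiv:2403.07464, 2024.
\bibitem{MS} S. Montgomery-Smith. The distribution of Rademacher sums. \emph{Proc. Amer. Math. Soc.}, 109, 1990.
\bibitem{PJL} A. Pensia, V. Jog and P.-L. Loh. Communication-constrained hypothesis testing: optimality, robustness, and reverse data processing inequalities. \emph{IEEE Trans. Inform. Theory}, 70, 2024.
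\bibitem{Pettitt} A. Pettitt. A two-sample Anderson--Darling rank statistic. \emph{Biometrika}, 63, 1976.
\bibitem{vdV} A. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\bibitem{WWG} Y. Wei, M. Wainwright and A. Guntuboyina. The geometry of hypothesis testing over convex cones: generalized likelihood ratio tests and minimax radii. \emph{Ann. Statist.}, 47, 2019.
\bibitem{Yao} A. Yao. Theory and applications of trapdoor functions. \emph{FOCS}, 1982.
\bibitem{Zhang} J. Zhang. Powerful two-sample tests based on the likelihood ratio. \emph{Technometrics}, 48, 2006.
\end{thebibliography}

\appendix

\section{PRELIMINARIES}

\subsection{Results Used}

Let $e=(e_1,\dots,e_m)$ be independent fair signs.
\begin{itemize}
\item \emph{Hardy's inequality} \cite{HLP}. For real $x_k$, $\sum_k\big(k^{-1}\sum_{i\le k}x_i\big)^2\le4\sum_kx_k^2$.
\item \emph{Quadratic forms} \cite{HKZ}. If $A$ is positive semidefinite, then
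\[
\PP\big\{e^\top Ae>\tr A+2\sqrt{t\tr A^2}+2t\|A\|\big\}\le \exp(-t).
\]
\item \emph{Rademacher sums} \cite{MS}. Let $\mathcal{K}(x,y)=\inf\{\|x'\|_1+y\|x''\|_2:\ x'+x''=x\}$. There is an absolute $C_1\ge1$ such that, for all nonzero $x\in\mathbb{R}^m$ and all $y>0$,
\[
\PP\{\langle x,e\rangle>\mathcal{K}(x,y)/C_1\}\ge \exp(-C_1y^2)/C_1 .
\]
\end{itemize}
We also use the Hoeffding decomposition and the asymptotic normality of linear rank statistics under the null \cite[Chapters 11--13]{vdV}.

If a score has distribution function $\Gamma$, its \emph{uniform transform} is $\sU=\Gamma(s-)+V'(\Gamma(s)-\Gamma(s-))$, with $V'$ an independent uniform variable. Then $\sU$ is uniform on $(0,1)$, and sorting by $\sU$ is the same as sorting by score with random tie-breaking.

\subsection{Properties of $Q$}

Write $Q=\eps_{(\cdot)}^\top A\,\eps_{(\cdot)}$, with $A$ positive semidefinite. Hardy's inequality gives $\|A\|\le8$. Direct computation gives $\tr A=2L_m$, hence $\tr A^2\le16L_m$, and
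\begin{equation}\label{eq:diag}
A_{kk}\le \frac2k+\frac2{m+1-k}.
\end{equation}
The null $(1-\alpha)$-quantile of $Q$ is therefore at most $2L_m+8\sqrt{tL_m}+16t$.

Given the scores and the tie-breaking variables, the sorted labels are independent with means $\mu_k=\EE[\eps\mid s=s_{(k)}]$. Let $M_k$ and $M_k'$ be the partial sums of $\mu$ from the top and from the bottom, and set
\[
w=\mu^\top A\mu=\sum_k\frac{M_k^2+M_k'^2}{k^2}.
\]

\begin{lemma}\label{lem:power}
Suppose that $\sum_kA_{kk}\mu_k^2\le w/2+R$ with $R\geq 0$, and that $w\ge C(R+t+\sqrt{tL_m})$. Then the test based on $Q$ rejects with conditional probability at least $1-\beta/4$.
\end{lemma}

\begin{proof}
Let $A^\circ$ be $A$ with its diagonal set to zero, and let $\zeta=\eps_{(\cdot)}-\mu$. Then
\[
Q-2L_m=\mu^\top A^\circ\mu+2\mu^\top A^\circ\zeta+\zeta^\top A^\circ\zeta .
\]
The first term is at least $w/2-R$. The other two are centred and uncorrelated, with total variance at most $4\|A^\circ\mu\|^2+2\tr A^2$. Since $\|A^\circ\mu\|^2\le2\|A\mu\|^2+2\sum_kA_{kk}^2\le16w+2\tr A^2$, this variance is at most $64w+160L_m$. Chebyshev's inequality and the bound on the quantile conclude, as $t\geq 1$.
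\end{proof}

\begin{lemma}\label{lem:runs}
If $\mu\in[-1,1]^m$ consists of at most $B$ constant runs, then
\[
\sum_kA_{kk}\mu_k^2\le w/2+C(1+\log B).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:diag} and symmetry, it suffices to prove
\[
\sum_k\frac{\mu_k^2}{k}\le\frac14\sum_k\frac{M_k^2}{k^2}+C(1+\log B).
\]
Cut the runs along the blocks $[2^r,2^{r+1})$, $r\geq 0$. Consider a piece $I$ of block $r$, with length $\lambda$ and value $x$. On $I$, the $M_k$ form an arithmetic progression with step $x$, so $\sum_IM_k^2\ge x^2\lambda(\lambda^2-1)/12$. If $\lambda\ge14\cdot2^{r/2}$, then $\lambda^2-1\ge192\cdot2^r$, and
\[
\sum_{k\in I}\frac{M_k^2}{k^2}\ge\frac{x^2\lambda(\lambda^2-1)}{48\cdot4^r}\ge\frac{4x^2\lambda}{2^r}\ge4\sum_{k\in I}\frac{\mu_k^2}{k}.
\]
The shorter pieces of block $r$ contribute at most $\min(1,14B\,2^{-r/2})$ to $\sum_k\mu_k^2/k$. The sum of these bounds over $r$ is at most $C(1+\log B)$.
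\end{proof}

\section{TECHNICAL PROOFS}

\subsection{Proof of Proposition \ref{prop:learn}}

For $0\le k\le n$, regard $T$ as a function of $k$ variables with law $F_+$ and $n-k$ variables with law $F_-$. Let $f_k^{r,r'}$ be the completely degenerate kernel in its Hoeffding decomposition that involves $r$ variables of the first kind and $r'$ of the second. The numbers
\[
\nu_k^{r,r'}=\binom kr\binom{n-k}{r'}\|f_k^{r,r'}\|_2^2,\qquad (r,r')\ne(0,0),
\]
sum to the variance of $T$, which is at most $1/4$.

Let $U_k^{r,r'}$ be $\binom kr\binom{n-k}{r'}$ times the average of $f_k^{r,r'}$ over all $r$-subsets of $Z^+_1,\dots,Z^+_{N_0}$ and all $r'$-subsets of $Z^-_1,\dots,Z^-_{N_0}$. For fixed $k$ these variables are orthogonal. Since $\binom kr/\binom{N_0}r\le(k/N_0)^r$, we have for $(r,r')\neq(0,0)$
\begin{equation}\label{eq:att}
\EE\big(U_k^{r,r'}\big)^2\le\Big(\frac k{N_0}\Big)^r\Big(\frac{n-k}{N_0}\Big)^{r'}\nu_k^{r,r'}.
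\end{equation}
Put $U_k=\sum_{r,r'}U_k^{r,r'}$, and note that $n/N_0\le 1/16$.

\paragraph{The mean difference.} Integrating the inserted point removes the terms of the decomposition that contain it. Hence
\[
F_+h_{k-1}=\sum_{r,r'}\Big(1-\frac rk\Big)U_k^{r,r'},\qquad
F_-h_k=\sum_{r,r'}\Big(1-\frac{r'}{n-k}\Big)U_k^{r,r'},
\]
for $1\le k\le n$ and $0\le k<n$ respectively. So $D=n(F_+g-F_-g)$ telescopes:
\[
D=U_n-U_0-\sum_{k=1}^n\sum_{r,r'}\frac rkU_k^{r,r'}+\sum_{k=0}^{n-1}\sum_{r,r'}\frac{r'}{n-k}U_k^{r,r'}.
\]
By \eqref{eq:att} and $r^22^{1-r}\le9/4$, the $k$-th term of the first sum has $L^2$ norm at most $3/(4\sqrt{kN_0})$. That sum thus has norm at most $\frac32\sqrt{n/N_0}$, and so does the second. Moreover, $U_n$ and $U_0$ are within $\frac12\sqrt{n/N_0}$ of their means in $L^2$. With $\Delta=F_+^{\otimes n}T-F_-^{\otimes n}T\in[1/3,1]$, we obtain
\[
\EE(D-\Delta)^2\le16n/N_0 .
\]
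Therefore $\EE D^2\le4$, and $D\ge1/6$ with probability at least $1-\beta/4$. The first bound in \eqref{eq:witness} follows from $\EE[\eps\,b(Z)]=D/(2\sqrt n)$.

\paragraph{The second moment.} The function $h_{k-1}-F_+h_{k-1}$ is the sum of the terms that contain the inserted point. Evaluate it at a fresh draw from $F_+$. The terms are then orthogonal, and the one of order $(r,r')$, $r\geq 1$, has second moment
\[
\frac{\binom{k-1}{r-1}^2\binom{n-k}{r'}^2}{\binom{N_0}{r-1}\binom{N_0}{r'}}\|f_k^{r,r'}\|_2^2\le2^{1-r}\,\frac rk\,\nu_k^{r,r'}\le\frac{\nu_k^{r,r'}}k .
\]
Thus $\EE\Var_{F_+}(h_{k-1})\le1/(4k)$, and Minkowski's inequality gives $\EE\Var_{F_+}(g)\le1/n$. By symmetry, $\EE\Var_{F_-}(g)\le1/n$.

Since $Z_0^-$ is independent of $g$, we get $\EE F_-a^2\le2$ and $\EE F_+a^2\le2+\EE D^2/n\le4$. Finally $b^2\le1+4a^2$, so $\EE[b(Z)^2]$ has expectation at most $17$ over the training data. By Markov's inequality, the second bound in \eqref{eq:witness} holds with probability at least $1-\beta/4$. \qed

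\subsection{Proof of Theorem \ref{thm:Q}}

Condition on training data that satisfy \eqref{eq:witness}. Write $s_i=b_iV_i$ for the held-out scores, and let $\eta(x)=\EE[\eps\mid s=x]$.

Given $\eps$, the density of $s$ is constant on each of the $2J+2$ bounded intervals cut out by $\cB\cup\{0\}$. Hence $\eta$ is constant on these intervals, and $\mu$ has at most $2J+2$ runs. As $m\ge n$, Lemma~\ref{lem:runs} gives the first hypothesis of Lemma~\ref{lem:power} with $R\le C\sqrt{L_m}$. It remains to bound $w$ from below.

\paragraph{A linear witness.} The variables $s_i\eta(s_i)$ are i.i.d. Their mean is $\EE[\eps b]/2\geq1/(24\sqrt n)$, and their variance is at most $68/\beta$. Since $m\ge Cn$, with probability at least $1-\beta/8$,
\begin{equation}\label{eq:lin}
\sum_ks_{(k)}\mu_k\ge\frac m{48\sqrt n}.
\end{equation}

\paragraph{Spacings.} Let $k_+$ be the number of positive scores. Set $d_k=s_{(k)}-s_{(k+1)}$ for $k<k_+$, and $d_{k_+}=s_{(k_+)}$. Define $d_k'$ in the same way from the absolute values of the negative scores. Summation by parts and the Cauchy--Schwarz inequality give
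\begin{equation}\label{eq:abel}
\Big(\sum_ks_{(k)}\mu_k\Big)^2=\Big(\sum_kd_kM_k-\sum_kd_k'M_k'\Big)^2\le w\,\Big(\sum_kk^2d_k^2+\sum_kk^2d_k'^2\Big).
\end{equation}

Condition on all the $b_i$, and on the values and indices of the $k_+-k$ smallest positive scores. Let $x$ be the largest of these values, with $x=0$ if $k=k_+$. The remaining $k$ positive scores are independent and uniform on their intervals $(x,b_i)$. Hence, with products and sums over these $k$ points,
\[
\PP\{d_k>y\}=\prod_i\Big(1-\frac y{b_i-x}\Big)_+\le\exp\Big(-y\sum_i\frac1{b_i}\Big)\le\exp\Big(-\frac{yk}{\bar b_k}\Big).
\]
Here $\bar b_k$ is the mean of the $k$ largest $b_i$, and the last step compares the harmonic and arithmetic means. It follows that $\EE[k^2d_k^2\mid b_1,\dots,b_m]\le2\bar b_k^2$. By Hardy's inequality, the sum of these bounds is at most $8\sum_{b_i>0}b_i^2$.

The same argument applies to the negative scores. The last factor in \eqref{eq:abel} therefore has mean at most $544m/\beta$, and is at most $Cm$ with probability at least $1-\beta/8$. Together with \eqref{eq:lin}, this gives $w\ge cm/n$.

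\paragraph{Conclusion.} Put $x=m/n$, so that $x\geq C(t+\sqrt{t\log n})$. We have
\[
\sqrt{tL_m}\le\sqrt t+\sqrt{t\log n}+\sqrt{tx},
\]
and $\sqrt{tx}\le x/\sqrt C$. For $C$ large enough, the second hypothesis of Lemma~\ref{lem:power} holds. The failure probabilities add up to $\beta/2+\beta/8+\beta/8+\beta/4=\beta$. \qed

\subsection{Proof of Proposition \ref{prop:concave}}

The sequence $\mu$ is nonincreasing. If $\mu_k\ge0$, then $M_k\ge k\mu_k$. If $\mu_k<0$, then $|M'_{m+1-k}|\ge(m+1-k)|\mu_k|$. Hence $w\ge\|\mu\|_2^2$.

By \eqref{eq:diag}, $A_{kk}\le1/2$ for all but $14$ indices, and $A_{kk}\le 4$ always. So the first hypothesis of Lemma~\ref{lem:power} holds with $R=56$. Finally, $\|\mu\|_2^2$ is a sum of $m$ i.i.d.\ variables in $[0,1]$, and its mean $m\EE\eta^2$ is at least $C$. It exceeds half its mean with probability at least $1-\beta/2$, and Lemma~\ref{lem:power} applies. \qed

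\subsection{Proof of Theorem \ref{thm:W}}

Condition on \eqref{eq:witness}. Now let $\eta(x)=\EE[\eps\mid b=x]$ for $x\in\cB$. Norms and inner products are those of $L^2$ of the law of $b(Z)$. By the Cauchy--Schwarz inequality and \eqref{eq:witness}, $\|\eta\|^2\ge c/n$.

\paragraph{Calibration.} Let $p_x=\PP\{b=x\}$, and let $N_x$ be the number of points of the first batch with $b=x$. Then
\[
\EE\|\hat\eta-\eta\|^2\le\sum_xp_x\,\EE\frac1{N_x\vee1}\le\frac{2|\cB|}{m_1}.
\]
As $|\cB|\le C\log n$, a large enough constant in $m_1$ ensures that $\|\hat\eta-\eta\|\le\|\eta\|/2$ with probability at least $1-\beta/8$.

Given $\hat\eta$, the variable $\hat\sigma^2$ has mean $\|\hat\eta\|^2$ and variance at most $\|\hat\eta\|^2/m_1$. So, on the previous event, $\|\hat\eta\|/2\le\hat\sigma\le2\|\hat\eta\|$ with probability at least $1-\beta/8$. We condition on both events, which give
\begin{equation}\label{eq:v}
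\|v\|\le2,\qquad \max|v|\le C\sqrt n,\qquad \langle v,\eta\rangle\ge\|\eta\|/6 .
\end{equation}

\paragraph{The rank recovers the score.} Let $K=\phi_*^{-1}$, the distribution function of $\phi_*(V)$. We use the identities
\[
K(x)(1-K(x))=\frac1{4+x^2},\qquad \phi_*'(u)=\frac1{2\,(u(1-u))^{3/2}}.
\]
The score of a labelled point has distribution function $(1-\rho)K+\rho K_v$, where $K_v$ is that of $v(b)$.

Fix a value $x$ of $v$ and put $\kappa=1/(4+x^2)$. By \eqref{eq:v}, $\kappa\ge c/n$, so $m\kappa$ exceeds any prescribed constant when $C$ is large. Consider a point that receives the score $x$ from the first branch of Step 4. Let $\sU$ be its uniform transform and $R$ its rank.

For $x\ge0$, we have $\PP\{v\ge x\}\le\min(1,4/x^2)\le8\kappa$ and $1-K(x)\le2\kappa$. The case $x<0$ is symmetric. Hence $|\sU-K(x)|\le8\rho\kappa$.

Given $\sU$, the variable $R-1$ is binomial with parameters $m-1$ and $\sU$. Thus
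\[
\EE\Big[\Big(\frac R{m+1}-\sU\Big)^2\,\Big|\,\sU\Big]\le\frac{\sU(1-\sU)}m+\frac1{m^2}\le\frac{3\kappa}m .
\]
Outside an event of probability at most $3/(\rho^2m\kappa)$, we therefore have $|R/(m+1)-K(x)|\le9\rho\kappa$. In that case $u(1-u)\ge\kappa/2$ for all $u$ between these two numbers, so
\[
|\phi_*(R/(m+1))-x|\le9\rho\kappa\cdot\sqrt2\,\kappa^{-3/2}\le13\rho\,\kappa^{-1/2}.
\]
On the exceptional event, the same difference is at most $3\sqrt m$. That event contributes at most $9\kappa^{-1/2}/(\rho^2\sqrt{m\kappa})\le\rho\kappa^{-1/2}$ to its expectation. Writing $\psi(x)$ for the expectation of $\phi_*(R/(m+1))$ for such a point, we conclude that
\[
|\psi(x)-x|\le14\rho\sqrt{4+x^2},\qquad\text{and so}\qquad\|\psi\circ v-v\|\le40\rho<\tfrac1{12}.
\]

\paragraph{Mean and variance of $W$.} In the second branch of Step 4, the rank of a point is independent of its centred label. In the first, they are independent given $b$. By \eqref{eq:v},
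\[
\EE W=m\rho\,\langle\psi\circ v,\eta\rangle\ge m\rho\,\|\eta\|/12\ge cm/\sqrt n .
\]

Let $\phi_k=\phi_*(k/(m+1))$ and $\Sigma=\sum_k\phi_k^2$. From $\phi_*(u)^2\le1/(u(1-u))$ we get $\Sigma\le2(m+1)L_m$.

Resample one point, moving its rank from $R$ to $R'$. Its own term changes by at most $|\phi_R|+|\phi_{R'}|$. The points in between move by one rank each, so by monotonicity their terms change by at most $|\phi_R-\phi_{R'}|$ in total. Both $R$ and $R'$ are uniform on $\{1,\dots,m\}$. The Efron--Stein inequality then gives $\Var W\le8\Sigma$, a form of H\'ajek's variance inequality \cite{Hajek}.

By Hoeffding's inequality, the null quantile of $W$ is at most $\sqrt{2t\Sigma}$. By Chebyshev's inequality, the test rejects with probability at least $1-\beta/4$ once $m\ge CntL_m$. As $t\le n$, this follows from $m\ge Cnt\log n$ with a larger constant. The failure probabilities again add up to $\beta$. \qed

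\subsection{Proof of Theorem \ref{thm:lower}}

\paragraph{The family.} Let $C_0=400$, $\ell=\lfloor\log_4(n/C_0)\rfloor$ and $I_j=(4^{-j},2\cdot4^{-j}]$. For a nonempty $\theta\subset\{1,\dots,\ell\}$, set
\[
h_\theta=\tau\sum_{j\in\theta}2^j\,\II_{I_j},\qquad\tau^2=\frac{C_0}{n|\theta|}.
\]
Then $0\le h_\theta\le1$ and $\int_0^1h_\theta^2=C_0/n$. Under $F_\theta$, let $\bX=(\theta,U,\xi)$ and $\bY=Y$, where $(U,\xi,Y)$ has density $1+\xi y\,h_\theta(u)$ with respect to the uniform law on $[0,1]\times\{\pm1\}^2$. That uniform law is the product $F_-$ of the marginals. Let $\cP_n$ be the set of all the $F_\theta$. Each observation reveals $\theta$, but the ranks do not.

To see that $\cP_n$ is $n$-testable, put $f(\theta,u,\xi)=\xi h_\theta(u)$ and
\[
D_i=\big(f(\bX_{2i-1})-f(\bX_{2i})\big)(Y_{2i-1}-Y_{2i}),\qquad i\le n/2 .
\]
Reject when $\sum D_i>2(\sum D_i^2)^{1/2}$. Under any product law the $D_i$ are independent and symmetric, so the level is at most $1/4$.

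Under $F_\theta$, we have $\EE D_i=2C_0/n$ and $\EE D_i^2\le8C_0/n$. Let $x=\lfloor n/2\rfloor C_0/n\geq 133$. Each of the events $\sum D_i\ge2x-\sqrt{48x}$ and $\sum D_i^2\le48x$ has probability at least $5/6$. Together they imply rejection, because $x>108$.

\paragraph{Proof of (i).} If a likelihood ratio $\Lambda$ has null second moment at most $e^{t/2}$, then any test of level $\alpha$ has power at most
\begin{equation}\label{eq:second}
(\alpha\,\EE_0\Lambda^2)^{1/2}\le\alpha^{1/4}<1/2 .
\end{equation}
For $N$ pairs from $F_\theta$, the second moment is $(1+C_0/n)^N$. This is at most $e^{t/2}$ if $N\le nt/(2C_0)$.

\paragraph{Proof of (ii).} Fix $\theta$ and the learned score. Let $\sU$ be the uniform transform of the score, computed from its law under $F_-$. Under $F_+$, the variable $\sU$ has density $1+\psi$, where
\[
\psi=\sum_{j\in\theta}\psi_j,\qquad\psi_j(\sU)=\tau2^j\,\EE_{F_-}\big[\xi Y\,\II_{I_j}(U)\mid\sU\big].
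\]
Whatever the score, we have $\int\psi=0$, $\|\psi\|_2^2\le C_0/n$ and
\begin{equation}\label{eq:psi}
\|\psi_j\|_\infty\le\tau2^j,\qquad\|\psi_j\|_1\le\tau2^{-j}.
\end{equation}

The coin flips and the transforms of the negative points can be simulated without knowing $\theta$ or the score. The rank test therefore induces a single randomized test of uniformity, of level $\alpha$, based on $m$ draws from $1+\psi$.

Draw $\theta$ from a prior and then draw the training data, so that $\psi$ is random. Let $(\theta',\psi')$ be an independent copy. The average power is the power against the mixture, whose likelihood ratio satisfies
\[
\EE_0\Lambda^2=\EE(1+\langle\psi,\psi'\rangle)^m\le\EE\exp(m\langle\psi,\psi'\rangle).
\]
Since $\langle\psi,\psi'\rangle\le C_0/n$, inequality \eqref{eq:second} shows that $m>nt/(2C_0)$. This settles the case $t\ge\ell$.

Suppose that $t<\ell$. Let $k=\lceil\sqrt{\ell t}\rceil\le\ell$ and $r=\lfloor\ell/k\rfloor\ge\ell/(2k)$. Take $k$ disjoint groups of $r$ indices in $\{1,\dots,\ell\}$, and form $\theta$ by choosing one index uniformly and independently in each group. By \eqref{eq:psi}, $|\langle\psi_j,\psi'_{j'}\rangle|\le\tau^22^{-|j-j'|}$. Hence
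\[
m\langle\psi,\psi'\rangle\le x\sum_{j\in\theta}\omega(j),\qquad x=m\tau^2,\qquad\omega(j)=\sum_{j'\in\theta'}2^{-|j-j'|}.
\]
We have $\omega\le3$ and $\sum_j\omega(j)\le3k$.

Suppose that $x\le1/96$. Condition on $\theta'$, and use the independence of the groups together with $e^y\le1+2y$ on $[0,1]$. As $k^2\le 4\ell t$, we obtain
\[
\EE_0\Lambda^2\le\exp(6xk/r)\le\exp(12xk^2/\ell)\le\exp(48xt)\le e^{t/2}.
\]
By \eqref{eq:second}, the average power is then below $1/2$. So $x>1/96$, which gives $m>n\sqrt{\ell t}/(96C_0)$ and proves (ii).

The argument applies with any number of i.i.d.\ negative points. In the design of \cite{LC24}, the negative points form a shuffled block of some size $d$, disjoint from the positive ones. We compute its density as in \cite{BH}. With respect to $F_-^{\otimes d}$, it is
\[
\frac1{d!}\sum_\sigma\prod_{i\le d}\big(1+f(\bX_i)Y_{\sigma(i)}\big)=\sum_{j=0}^d\binom dj^{-1}\mathrm{e}_j\big(f(\bX_1),\dots,f(\bX_d)\big)\,\mathrm{e}_j(Y_1,\dots,Y_d),
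\]
where $\mathrm{e}_j$ is the $j$-th elementary symmetric polynomial. The terms are orthogonal, so the second moment is $\sum_{j\le d}(C_0/n)^j$. The shuffled block is thus within $O(n^{-1/2})$ of an i.i.d.\ block in total variation. The bound $1/2$ on the average power becomes $1/2+O(n^{-1/2})\le 2/3$.

\paragraph{Proof of (iii).} By (ii), we may assume that $m\ge n$. Let $\gamma$ be the vector of coefficients of the test. It is nonzero, and we normalize it so that $\|\gamma\|_2=1$.

We first bound the threshold $q$ from below. The Paley--Zygmund inequality and symmetry give $\PP\{\langle\gamma,e\rangle>1/2\}\ge3/32>\alpha$, so $q\ge1/2$. If $t>2\log C_1$, the bound of \cite{MS} with $y^2=t/(2C_1)$ gives
\[
q\ge\mathcal{K}(\gamma,y)/C_1\ge c\,\mathcal{K}(\gamma,\sqrt t).
\]
Otherwise $\mathcal{K}(\gamma,\sqrt t)\le\sqrt t\le Cq$. In both cases we can write $\gamma=\gamma'+\gamma''$ with
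\begin{equation}\label{eq:split}
\|\gamma'\|_1+\sqrt t\,\|\gamma''\|_2\le Cq .
\end{equation}

Next we select a scale. Pad $\gamma''$ with zeros, and let $\bar\gamma(r)$ be the mean of its $r$ largest absolute entries. For $1\le j\le\ell/2$, put $r_j=\lceil10m4^{-j}\rceil$, so that $r_j\le11m4^{-j}$. The intervals $(r_j/2,r_j]$ are disjoint and $\bar\gamma$ is nonincreasing. Hardy's inequality therefore gives $\sum_jr_j\bar\gamma(r_j)^2\le8\|\gamma''\|_2^2$. Choose $j\le\ell/2$ such that
\[
r_j\bar\gamma(r_j)^2\le C\|\gamma''\|_2^2/\ell,
\]
and consider $F_{\{j\}}$. Here $\tau^2=C_0/n$, and $\delta=\tau2^j\le\tau^{1/2}$ because $\tau2^\ell\le1$.

For any score, $\EE[\eps\mid\sU]=\psi(\sU)/(2+\psi(\sU))$. By \eqref{eq:psi}, the conditional means of the sorted labels satisfy $|\mu_k|\le\delta$ and $\EE\|\mu\|_1\le m\delta4^{-j}/2$. Thus $\|\mu\|_1\le\delta r_j$ with probability at least $19/20$. On this event,
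\[
\langle\gamma,\mu\rangle\le\delta\|\gamma'\|_1+\delta r_j\bar\gamma(r_j)\le\delta\|\gamma'\|_1+C\sqrt{\frac m{n\ell}}\,\|\gamma''\|_2 .
\]
By \eqref{eq:split}, this is at most $q/2$ if $n\ge n_0$ and $m\le cnt\ell$.

Given the values of $\sU$, couple the sorted labels with fair signs $e_k$, independently over $k$, so that $\PP\{\eps_{(k)}\ne e_k\}=|\mu_k|/2$. Then $\langle\gamma,\eps_{(\cdot)}-e-\mu\rangle$ is centred, with variance at most $2\delta$. The power against $F_{\{j\}}$ is therefore at most
\[
\frac1{20}+\PP\{\langle\gamma,e\rangle>0\}+\frac{2\delta}{(q/2)^2}\le\frac1{20}+\frac12+32\delta\le\frac23
\]
for $n\geq n_0$. Hence $m>cnt\ell$. \qed

\subsection{Proof of Proposition \ref{prop:bounded}}

Take $\theta=\{\ell\}$. Since $2^{-\ell}<2\tau$, the total variation distance between $F_\theta$ and $F_-$ is $\tau2^{-\ell}/2\le C_0/n$. Couple the $n'$ held-out pairs with a sample from $F_-$, keeping the same learned score, permutation and auxiliary randomness. The expected number of pairs that differ is at most $C_0n'/n$.

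Changing one pair changes at most two scored points. Each changed point moves the statistic by at most $2(\phi(1)-\phi(0))$: once through its own term, and once through the ranks that it crosses. So the statistic $W_1$ under $F_\theta$ and its null counterpart $W_0$ satisfy $\EE|W_1-W_0|\le Cn'/n$, with $C$ depending on $\phi$.

As $n'\to\infty$, $(W_0-\EE W_0)/\sqrt{n'}$ converges in law to a centred normal variable with variance $\sigma^2=p(1-p)\Var\phi(V)>0$. Since $\alpha\le1/20$, there is an $n_2$ such that, for $n'\ge n_2$, the threshold exceeds $\EE W_0+\sigma\sqrt{n'}$ and $\PP\{W_0>\EE W_0\}\le0.6$. By Markov's inequality, the power is then at most
\[
0.6+\frac{C\sqrt{n'}}{\sigma n},
\]
which is at most $2/3$ when $n'\le cn^2$. For $n'<n_2$, the power is at most $\alpha+C_0n_2/n$, which is at most $2/3$ when $n\geq n_1$. \qed

\end{document}
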